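# Ising Samples Are Equivalent to a Gaussian Observation of the Interaction Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference about an unknown matrix is best understood when the matrix is observed in independent Gaussian noise. Samples from a graphical model are harder to analyze, since they are discrete, their coordinates are dependent, and their law is nonlinear in the parameter. We prove that for Ising models on $d$ spins, under the spectral high-temperature condition, the two kinds of data can be converted into each other. The conversions run in polynomial time, are accurate in total variation, assume no sparsity or rank structure, and lose only logarithmic factors in the sample size. They apply once the number of samples is of order $d\log^2 d$, far below the number of parameters, and we show that this threshold is optimal up to logarithmic factors. Algorithms, statistical lower bounds and computational lower bounds therefore pass between the two models.

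## 1 INTRODUCTION

Observing a symmetric matrix $J$ in independent Gaussian noise is a benchmark problem of high-dimensional statistics. It contains the spiked Wigner model and submatrix detection, whose statistical and computational thresholds have been studied in detail. The same questions arise when $J$ is the interaction matrix of an Ising model and the learner receives $n$ independent spin configurations. There they have been treated one structure at a time (Bresler, 2015; Berthet et al., 2019; Cao et al., 2022).

We ask whether an efficient algorithm that does not know $J$ can turn the data of either problem into the data of the other. This is an instance of the question of Brennan and Bresler (2020) on reductions between differently structured problems, and of the program of Bresler and Harbuzova (2025) to sort statistical problems into equivalence classes. The latter work obtains equivalences for Gaussian samples with one sparse spike. We know of no two-way reduction for a discrete graphical model of growing dimension.

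The natural approach is a normal approximation of the sample correlation matrix. It fails when $n\ll d^3$, even at $J=0$. The signed-triangle statistic of Bubeck et al. (2016) then has mean of order $d^3/\sqrt n$, while under Gaussian noise it fluctuates on the scale $d^{3/2}$. We instead run a stochastic approximation procedure whose invariant law is exactly the desired Gaussian. The main work is to show that it converges in total variation, in a space of dimension about $d^2/2$, after a nearly linear number of discrete steps.

Our contributions are as follows.

- We convert $n$ Ising samples into an observation of $J$ with independent Gaussian noise of variance $O(\log n/n)$. Conversely, we convert an observation with variance of order $1/(n\log^2 n)$ into $n$ Ising samples. Both conversions work for $n\gtrsim d\log^2 d$ (Theorem 2).
- We show that efficiency in the sample size is impossible, in either direction, when $n$ is polynomially smaller than $d$. This holds even with unlimited computation (Theorem 3).
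- We prove a Wasserstein contraction with no additive error for a chain driven by discrete samples (Theorem 1).
- We deduce operator-norm estimation from a nearly linear number of samples. We also deduce planted clique hardness, tight up to logarithms, for detecting a clique of couplings of either sign.

## 2 PRELIMINARIES AND SETTING

Let $d\ge2$ and $p=d(d-1)/2$. We identify $\theta\in\mathbb R^p$ with the symmetric matrix that has zero diagonal and entries $\theta_{ij}$. The Euclidean norm of a vector is $|\cdot|$ and the operator norm of a matrix is $\|\cdot\|$. Thus the Frobenius norm of $\theta$ is $\sqrt2|\theta|$. The *width* of a symmetric matrix is the seminorm $w=\lambda_{\max}-\lambda_{\min}$. On $\mathbb R^p$ it satisfies
$$\|\theta\|\le w(\theta)\le 2\|\theta\|,\qquad w(\theta)\le2|\theta|.$$
The letter $G$ denotes a fresh array of independent $\mathcal N(0,1)$ variables. Total variation distance is $\mathrm{TV}$, and $\mathcal W_1$ is the Wasserstein distance for $|\cdot|$.

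### 2.1 Setting and Assumptions

For $x\in\{\pm1\}^d$ let $\phi(x)=(x_ix_j)_{i<j}$, which as a matrix is $xx^\top-I$. Note that $|\phi(x)|^2=p$ and $w(\phi(x))=d$. The Ising measure with interaction $\theta$ and field $h$ is
$$\mu_{\theta,h}(x)\propto\exp\big(\langle\theta,\phi(x)\rangle+h^\top x\big),\qquad \mu_\theta=\mu_{\theta,0}.$$
We compare two ways of observing an unknown $J\in\mathbb R^p$. The **Ising model** provides $n$ independent samples from $\mu_J$. The **Gaussian model** of precision $t$ provides one draw from $\mathcal N(J,I_p/t)$.

**Assumption 1.** $w(J)\le1-\kappa$ for a known constant $\kappa\in(0,1)$.

This is the spectral condition of Bauerschmidt and Bodineau (2019) and Eldan et al. (2022). It allows dense matrices of full rank with entries of both signs. For the Curie–Weiss model, $w(J)<1$ is the whole high-temperature phase.

Set $K=2/\kappa$ and define the convex sets
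$$\Theta_j=\{\theta\in\mathbb R^p: w(\theta)\le1-\kappa+j\kappa/6\},\qquad j=0,1,2,3.$$
Assumption 1 says that $J\in\Theta_0$. The positive constants $c,C$ depend only on $\kappa$ and may change between lines.

### 2.2 Reductions and the Exchange Step

A *reduction with error $\delta$* is a randomized algorithm that does not know $J$. For every $J\in\Theta_0$, it must map the data of one model to an output whose law is within total variation $\delta$ of the other model. Running time is measured in real arithmetic, with Gaussian sampling and eigendecomposition as primitives.

An **exchange step** of precision $\tau$ takes a state $\theta\in\mathbb R^p$ and a sample $x$, and computes
$$\zeta=\theta+\phi(x)/\tau,\qquad x'\sim\mu_\zeta,\qquad\theta'=\zeta-\phi(x')/\tau.\tag{1}$$

**Lemma 1** (Invariance). If $\theta\sim\mathcal N(J,I_p/\tau)$ and $x\sim\mu_J$ are independent, then $\theta'\sim\mathcal N(J,I_p/\tau)$.

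*Proof.* The joint density of $(\zeta,x)$ is proportional to
$$\exp\Big(-\frac\tau2\Big|\zeta-\frac{\phi(x)}\tau-J\Big|^2+\langle J,\phi(x)\rangle\Big)=\exp\Big(-\frac\tau2|\zeta-J|^2+\langle\zeta,\phi(x)\rangle-\frac p{2\tau}\Big).$$
Hence $x$ given $\zeta$ has law $\mu_\zeta$, so $(\zeta,x')$ has the law of $(\zeta,x)$. ∎

## 3 SINGLE ROUND CONTRACTION

Lemma 1 does not yet give a reduction, since its input already has the law we want. Repeating (1) from a fixed point does not suffice either, because the state stays on a lattice. We therefore alternate exchange steps with a small amount of Gaussian noise.

A **round** with parameters $(\tau,m,s)$ starts from $\theta_0$ and performs $m$ exchange steps of precision $\tau$, each with a fresh sample from $\mu_J$. It returns $\theta^+=\theta_m+\sqrt s\,G$.

**Theorem 1.** There are $\alpha_0,c_0\in(0,1)$ and $C_0$, depending only on $\kappa$, with the following property. Suppose that
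$$\tau\ge\max\{d,\,C_0d\log\tau\},\qquad m=\lfloor\alpha_0\tau\rfloor,\qquad s\ge4d/\tau^2.$$
Then for every $1$-Lipschitz $F:\mathbb R^p\to\mathbb R$, the function $\theta_0\mapsto\mathbb EF(\theta^+)$ is $(1-c_0)$-Lipschitz on $\Theta_1$.

Since there is no additive error, logarithmically many rounds reach any inverse polynomial accuracy. The required noise variance is only a fraction $4d/\tau$ of the invariant variance, so we can afford to add it in every round.

**Proof sketch.** Moving $\theta_0$ translates the trajectory and also tilts the laws of the synthetic samples $x'$. To first order, the tilt pulls the state back by a multiple of $m/\tau$. The remaining terms measure how much the expected final value of $F$ depends on each $x'$. By the Poincaré inequality, they are controlled by the effects of single spin flips.

There are $md$ possible flips, and each moves the state by about $\sqrt d/\tau$. Bounding each effect by a Lipschitz constant would lose a factor $d^2$. We instead bound all squared increments at that scale by one quadratic form, and track its trace. Gaussian smoothing supplies such a form at the end of the round, and a change of measure carries it backward through the steps. The sum over all flips is then controlled by the operator norm of the Gram matrix of the synthetic samples, which is $O(m)$. Appendix B contains the proof.

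## 4 REDUCTION ALGORITHMS

The first algorithm repeats rounds, lowering the precision slightly each time to account for the added noise.

> **Algorithm 1: from samples to a Gaussian observation of precision $t$**
>
> 1. Set $R=\lceil C\log(t/\delta)\rceil$, $s=1/(4tR)$, $\tau_j=4t/(1+j/R)$ and $\theta=0$.
> 2. For $j=0,\dots,R-1$, run a round from $\theta$ with parameters $(\tau_j,\lfloor\alpha_0\tau_j\rfloor,s)$. Replace $\theta$ by the Euclidean projection of the result onto $\Theta_1$.
> 3. Return $\theta+G/\sqrt{2t}$.

The second algorithm splits the Gaussian observation into independent pieces. One piece is a pilot estimate $J_0$. Sampling from $\mu_{J_0}$ would not be accurate enough, so the unknown correction $J-J_0$ is supplied through random external fields.

> **Algorithm 2: from a Gaussian observation to $n$ samples**
>
> 1. Split off $J_0\sim\mathcal N(J,2I_p/t)$. Let $\rho=\kappa/32$, and write $Q=4\rho I+J-J_0$ for a matrix that the algorithm does not know.
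> 2. Set $h_1=\dots=h_n=0$.
> 3. Repeat $R=\lceil C\log(n/\delta)\rceil$ times: draw $x_a\sim\mu_{J_0,h_a}$ for each $a\le n$, then use fresh pieces to draw approximately independent fields $h_a\sim\mathcal N(Qx_a,Q)$ by Lemma 7.
> 4. Return independent draws from $\mu_{J_0,h_a}$, $a\le n$.

## 5 EQUIVALENCE OF THE MODELS

**Theorem 2.** Let Assumption 1 hold, and let $n,t\ge d$ and $0<\delta\le1/2$. The following reductions have error at most $\delta$ and run in time polynomial in $n$, $d$ and $\log(1/\delta)$.

1. Algorithm 1 maps $n$ Ising samples to the Gaussian model of precision $t$, provided that
$$t\ge Cd\log(t/\delta),\qquad n\ge Ct\log(t/\delta).$$
2. Algorithm 2 maps the Gaussian model of precision $t$ to $n$ Ising samples, provided that
$$n\ge Cd\log(n/\delta),\qquad t\ge Cn\log^2(n/\delta).$$

The two parts are proved in Appendices C and D. The next theorem, proved in Appendix E, shows that the linear dependence on $d$ cannot be improved.

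**Theorem 3.** The following hold for reductions of any running time.

1. If $d,t\ge C$ and $n\le c\min\{d,\sqrt{td}\}$, then every reduction from $n$ Ising samples to precision $t$ has error at least $1/2$.
2. If $t\le cd$, then every reduction from precision $t$ to a single Ising sample has error at least $c$.

Theorem 2 preserves $J$. It therefore applies to every subset of $\Theta_0$, every prior on it, and every loss with values in $[0,1]$. A procedure for one model becomes a procedure for the other, with risk larger by at most $\delta$ and polynomial additional time. For example, take $J$ to be the off-diagonal part of a rank-one matrix. Within Assumption 1, the resulting Ising model is equivalent to the spiked Wigner model with its diagonal removed, for every spike prior and either sign.

We record one consequence of each direction. The proofs are in Appendix F.

**Corollary 1.** Let Assumption 1 hold and let $n\ge\max\{d,Cd\log^2n\}$. There is a polynomial-time estimator that, with probability at least $1-C/n$, satisfies both
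$$\|\hat J-J\|\le C\sqrt{\frac{(d+\log n)\log n}{n}},\qquad\max_{i<j}|\hat J_{ij}-J_{ij}|\le\frac{C\log n}{\sqrt n}.$$

For the second consequence, consider testing $J=0$ against the following alternative: $J_{ij}=\beta$ for all pairs in a uniformly random set of $k$ spins, and all other couplings vanish. The sign of $\beta$ is arbitrary. The *planted clique conjecture* states that, for $k=o(\sqrt d)$, no polynomial-time test distinguishes $\mathcal G(d,1/2)$ from the same graph with a planted $k$-clique with vanishing error.

**Corollary 2.** Assume the planted clique conjecture. Let $d\le n\le d^{O(1)}$ and $k=o(\sqrt d)$. If $n\beta^2\le c/\log^4n$ for a suitable absolute constant $c$, then no polynomial-time test solves this problem from $n$ samples with vanishing error.

For comparison, suppose that $n\ge Cd\log^2n$ and $|\beta|k\le1/2$. Corollary 1 gives an efficient test once $n\beta^2\ge C\log^2n$. An exhaustive scan of the output of Algorithm 1 already succeeds at $n\beta^2\ge C\log^2n/k$.

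## 6 RELATED WORK

Comparison of experiments by randomization goes back to Blackwell and Le Cam; see Le Cam (1986). Normal approximations for exponential families of growing dimension, such as Portnoy (1988), need more samples than parameters. Theorem 2 allows $n$ to be close to $\sqrt p$.

The closest reductions concern Gaussian samples and are listed in Table 1. Bresler and Harbuzova (2025) remove dependence by cloning and Gram–Schmidt orthogonalization, for a sparse rank-one spike. Lou et al. (2025) transform Gaussian sources into non-Gaussian location models and into Gaussians with transformed means. Neither work treats Ising samples.

**Table 1: Comparisons between samples and matrices with independent Gaussian noise**

| WORK | SAMPLES | SIGNAL | DIRECTION | RANGE |
|---|---|---|---|---|
| Jiang and Li (2015); Bubeck et al. (2016) | Gaussian | none | direct approximation | $n\gg d^3$ |
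| Brennan and Bresler (2019) | Gaussian | sparse, rank one | to samples | $n\gg d^3$ or $n\asymp d$; low sparsity in between |
| Bresler and Harbuzova (2025) | Gaussian | sparse, rank one | from samples | $n\gg d^2$; also $n\gg d$ at the computational threshold, for sparsity at most $\sqrt d$ |
| This work | Ising | any $J\in\Theta_0$ | both | $n\gtrsim d\log^2d$ |

Structure learning algorithms for Ising models (Bresler, 2015; Klivans and Meka, 2017) work with far fewer than $d$ samples when the rows of $J$ have bounded $\ell_1$ norm. Under Assumption 1 these norms can be of order $\sqrt d$. Koehler et al. (2023) use functional inequalities to obtain guarantees for pseudolikelihood estimation. Cao et al. (2022) derive hardness of structure detection in ferromagnets from a sparse PCA conjecture. Corollary 2 starts from planted clique and covers both signs.

Several of our ingredients are classical. The exchange step is a two-block Gibbs update, as in the proximal sampler (Lee et al., 2021). It is also a variant of the Boltzmann machine learning rule (Ackley et al., 1985). Trading a sufficient statistic with an auxiliary system is the demon method of Creutz (1983), which Creutz et al. (1984) used to measure couplings. Lemma 3 is a Gaussian case of the Harnack inequality of Wang (1997). Lemma 4 starts from the generator comparison of Bresler and Nagaraj (2019) and Reinert and Ross (2019). The random fields are the Hubbard–Stratonovich transformation, used under the spectral condition by Bauerschmidt and Bodineau (2019). Gaussian splitting, completion of correlated noise to white noise, and rejection kernels appear in Brennan et al. (2018) and Brennan and Bresler (2020). Our main technical contribution is the propagation of quadratic bounds that proves Theorem 1.

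## 7 CONCLUSIONS

Under the spectral condition, Ising samples and a Gaussian observation of the interaction matrix are statistically and computationally equivalent up to logarithmic factors. The equivalence begins at a sample size nearly linear in the number of spins, and it cannot begin polynomially earlier.

We do not know whether the logarithmic losses are necessary, and our constants grow exponentially in $1/\kappa$. Unknown external fields, low temperatures and higher-order interactions are not covered. In those settings the Fisher information can be badly conditioned, so white noise may no longer be the right target.

---

# Supplementary Material

## A NOTATION AND MOMENT BOUNDS

For a function $f$ on the cube, $\partial_if(x)$ is half the difference between its values at $x_i=1$ and $x_i=-1$, with the other coordinates fixed. Under $\mu_{\theta,h}$, define
$$b_i(x)=(\theta x+h)_i,\qquad\chi_i=\operatorname{sech}^2b_i,\qquad\mathcal E(f)=\mathbb E\sum_i\chi_i(\partial_if)^2.$$
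A subscript $\theta$ on an expectation, variance or covariance refers to $\mu_\theta$.

Let $u_i(x)=\partial_i\phi(x)\in\mathbb R^p$ and $\Gamma(x)=\sum_iu_i(x)u_i(x)^\top$. For $y\in\mathbb R^p$ we have $\langle y,u_i(x)\rangle=(yx)_i$, so $y^\top\Gamma(x)y=|yx|^2$. Consequently,
$$|u_i(x)|^2\le d,\qquad\Gamma(x)\preceq2dI_p,\qquad\sum_a\Gamma(x_a)\preceq2\Big\|\sum_ax_ax_a^\top\Big\|I_p.\tag{2}$$

**Lemma 2** (Moment bounds). Let $\theta\in\Theta_3$. For every field $h$,
$$\operatorname{Var}f\le K\mathcal E(f)\le K\,\mathbb E\sum_i(\partial_if)^2,\qquad\operatorname{Cov}(x)\preceq KI.\tag{3}$$
For $h=0$, with $\lambda_0=e^{-2(K+1)}$,
$$\mathbb E_\theta\Gamma(x)\preceq2KI_p,\qquad\lambda_0I_p\preceq\operatorname{Cov}_\theta(\phi)\preceq2K^2I_p.\tag{4}$$

*Proof.* Lemma 8 gives the first part of (3), and linear $f$ gives the second. When $h=0$, symmetry gives $\mathbb Ex=0$. Hence $\mathbb E|yx|^2\le2K|y|^2$. Applying (3) to $\langle y,\phi\rangle$ gives the upper bound on $\operatorname{Cov}_\theta(\phi)$.

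For the lower bound, let $Q=\theta-\lambda_{\min}(\theta)I$, so that $0\preceq Q\preceq I$. Draw $z\sim\mathcal N(Qx,Q)$. By Lemma 9, the spins are independent given $z$, with variances $\operatorname{sech}^2z_i\ge e^{-z_i^2}$. Moreover, $\mathbb Ez_i^2\le K+1$. Thus
$$\operatorname{Var}\langle y,\phi\rangle\overset{(a)}\ge\sum_{i<j}y_{ij}^2\,\mathbb Ee^{-z_i^2-z_j^2}\overset{(b)}\ge\lambda_0|y|^2,$$
where (a) conditions on $z$ and keeps the degree-two terms of the orthogonal expansion in centered spins, and (b) is Jensen's inequality. ∎

## B SINGLE ROUND CONTRACTION PROOF

Call a matrix $A\succeq0$ an **$r$-envelope** of a function $f$ at $\theta$ if
$$\big(f(\theta+y)-f(\theta)\big)^2\le y^\top Ay\qquad\text{for all }|y|\le r.$$

### B.1 Envelopes for Smoothing and Tilting

**Lemma 3** (Smoothing). Let $F$ be Lipschitz and let $Z$ be Gaussian with covariance $\Sigma\succ0$. For every $y$,
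$$\big(\mathbb EF(Z+y)-\mathbb EF(Z)\big)^2\le e^{y^\top\Sigma^{-1}y}\,\mathbb E\langle y,\nabla F(Z)\rangle^2.$$

*Proof.* The difference equals $\int_0^1\mathbb E[\omega_b(Z)\langle y,\nabla F(Z)\rangle]\,db$, where $\omega_b$ is the density of $Z+by$ relative to $Z$. Apply Cauchy–Schwarz and $\mathbb E\omega_b^2=e^{b^2y^\top\Sigma^{-1}y}$. ∎

Now let $\theta\in\Theta_2$ and $|y|\le\kappa/24$, and write $\omega_y=\mu_{\theta+y}/\mu_\theta$. The segment from $\theta$ to $\theta+2y$ lies in $\Theta_3$. The Hessian of the log partition function $\Psi$ is the covariance of $\phi$, so (4) gives
$$\mathbb E_\theta\omega_y^2=e^{\Psi(\theta+2y)-2\Psi(\theta+y)+\Psi(\theta)}\le e^{2K^2|y|^2}.\tag{5}$$

**Lemma 4** (Tilting). Let $\theta\in\Theta_2$ and $r\le\min\{d^{-1/2},\kappa/24\}$. For every function $W$ on the cube, the map $\theta'\mapsto\mathbb E_{\theta'}W$ has an $r$-envelope at $\theta$ with trace at most $C\operatorname{Var}_\theta W$.

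*Proof.* Expectations without a subscript refer to $\mu_\theta$. The Glauber generator is
$$\mathcal L_\theta f=\sum_i(\tanh b_i-x_i)\,\partial_if.$$
Its Dirichlet form is $\mathcal E$, so its spectral gap is at least $1/K$ by (3). Hence the equation $-\mathcal L_\theta g=W-\mathbb EW$ has a solution with $\mathcal E(g)\le K\operatorname{Var}W$. Since $\mathbb E_{\theta+y}\mathcal L_{\theta+y}g=0$,
$$\mathbb E_{\theta+y}W-\mathbb EW=\mathbb E_{\theta+y}\sum_i\big[\tanh(b_i+\langle y,u_i\rangle)-\tanh b_i\big]\partial_ig.$$

Let $|y|\le r$, so that $|\langle y,u_i\rangle|\le1$. We have $|\tanh''|\le2\operatorname{sech}^2$, and $\operatorname{sech}^2$ changes by a factor of at most $e^2$ over a unit interval. The bracket therefore equals $\chi_i\langle y,u_i\rangle+\epsilon_i$, with $|\epsilon_i|\le8\chi_i\langle y,u_i\rangle^2$. Writing $\xi=\sum_i\chi_i(\partial_ig)u_i$,
$$\mathbb E_{\theta+y}W-\mathbb EW=\underbrace{\langle y,\mathbb E\xi\rangle}_{\text{Term A}}+\underbrace{\mathbb E[(\omega_y-1)\langle y,\xi\rangle]}_{\text{Term B}}+\underbrace{\mathbb E\Big[\omega_y\sum_i\epsilon_i\partial_ig\Big]}_{\text{Term C}}.$$

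*Term A.* Its square is $y^\top B_1y$, with $B_1=(\mathbb E\xi)(\mathbb E\xi)^\top$. For any unit vector $v$, Cauchy–Schwarz and (4) give $\langle v,\mathbb E\xi\rangle^2\le2K\mathcal E(g)$. Thus $\operatorname{tr}B_1\le2K\mathcal E(g)$.

*Term B.* By (5), $\mathbb E(\omega_y-1)^2\le Cr^2$. Its square is therefore at most $y^\top B_2y$, with $B_2=Cr^2\,\mathbb E\xi\xi^\top$. By (2), $\mathbb E|\xi|^2\le2d\,\mathcal E(g)$. Thus $\operatorname{tr}B_2\le C\mathcal E(g)$.

*Term C.* By Cauchy–Schwarz, its square is at most
$$64\,\mathbb E\big[\omega_y^2\,y^\top\Gamma y\big]\cdot\mathbb E\sum_i\chi_i^2(\partial_ig)^2\langle y,u_i\rangle^2.$$
The first expectation equals $(\mathbb E\omega_y^2)\,\mathbb E_{\theta+2y}[y^\top\Gamma y]$, which is at most $Cr^2$ by (4) and (5). We may take $B_3=Cr^2\,\mathbb E\sum_i\chi_i^2(\partial_ig)^2u_iu_i^\top$. Its trace is at most $Cr^2d\,\mathcal E(g)\le C\mathcal E(g)$.

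The required envelope is $3(B_1+B_2+B_3)$. ∎

### B.2 Setup and the Good Event

Write $\alpha=m/\tau$ and $r=2\sqrt d/\tau$. We choose $\alpha_0$ small and then $C_0$ large. The constants $C$ in the rest of this appendix depend on neither choice. In particular, we may assume that
$$\alpha\in[\alpha_0/2,\alpha_0],\qquad m\ge d,\qquad4K\alpha+d/\tau\le\kappa/6,$$
$$r\le\min\{d^{-1/2},\kappa/24\},\qquad2K^2r^2\le1/m.$$

Fix $\theta_0\in\Theta_1$, a unit vector $v\in\mathbb R^p$ and a $1$-Lipschitz $F$. Denote the variables of step $a$ by $x_a,\zeta_a,x'_a,\theta_a$, and the history through that step by $\mathcal F_a$.

For $\theta\in\mathbb R^p$, let $V_a(\theta)$ be the expectation of $F(\theta^+)$ when the last $m-a$ steps are started from $\theta$. Put
$$D_a(\theta)=V_a(\theta)-\langle v,\theta\rangle,\qquad z^2=\mathbb E|\nabla F(\theta^+)-v|^2.$$
Because $\Theta_1$ is convex, it suffices to show that $\partial_vV_0(\theta_0)\le1-c_0$.

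Each $V_a$ is smooth, being a finite sum over spin trajectories of smooth functions. The gradient of the log probability of a trajectory has mean zero and norm at most $2m\sqrt p$. The total displacement along a trajectory is at most $2m\sqrt p/\tau\le2\sqrt p$. Differentiating the sum shows that $V_a$ is globally $(1+4mp)$-Lipschitz. Hence $D_a$ is globally $M$-Lipschitz, with $M=2+4mp$.

Let $T$ be the first $a$ at which
$$\max\Big\{\Big\|\sum_{b\le a}x_bx_b^\top\Big\|,\ \Big\|\sum_{b\le a}x'_bx_b'^\top\Big\|\Big\}>2Km,$$
and let $T=m$ if this never happens. The event $\{a\le T\}$ belongs to $\mathcal F_{a-1}$. On it,
$$w(\zeta_a)\le w(\theta_0)+4K\alpha+d/\tau,$$
so $\zeta_a\in\Theta_2$ for every value of $x_a$. By (3), both $x_a$ and $x'_a$ then have conditional second moment at most $KI$. Lemma 10 and (2) give, respectively,
$$\varepsilon:=\mathbb P(T<m)\le2d\,e^{-m/(3d)},\qquad\sum_{a\le T}\Gamma(x'_a)\preceq CmI_p.\tag{6}$$
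The second bound holds on every trajectory, since the last step adds at most $2dI_p$.

All contributions of the bad event will be bounded by
$$\eta:=pM^2\varepsilon\le C\tau^9e^{-\alpha_0\tau/(6d)}.\tag{7}$$

### B.3 Propagating the Envelopes

Define the following functions on the cube:
$$W_a(x)=V_a\big(\zeta_a-\phi(x)/\tau\big),\qquad U_a(x)=D_a\big(\zeta_a-\phi(x)/\tau\big).$$
Up to an additive constant, $W_a=U_a-\langle v,\phi\rangle/\tau$. Our aim is to bound
$$q=\mathbb E\sum_{a\le T}\operatorname{Var}_{\zeta_a}(U_a).$$

On $\{a\le T\}$, apply Lemma 4 to $\zeta_a$ and $W_a$. Let $B_a$ be the conditional expectation of the resulting envelope given $\mathcal F_{a-1}$. By (4),
$$\mathbb E\sum_{a\le T}\operatorname{tr}B_a\le C(q+m/\tau^2).\tag{8}$$

We now construct an $\mathcal F_a$-measurable $r$-envelope $A_a$ of $D_a$ at $\theta_a$, for $0\le a\le T$, going backward. At the stopping time, set
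$$A_T=\begin{cases}e\,\mathbb E\big[(\nabla F(\theta^+)-v)(\nabla F(\theta^+)-v)^\top\mid\mathcal F_m\big],&T=m,\\ M^2I_p,&T<m.\end{cases}$$
The first choice is valid by Lemma 3, because $r^2\le s$. The second is valid by the global Lipschitz bound. We have $\mathbb E\operatorname{tr}A_T\le ez^2+\eta$.

On $\{a\le T\}$, let $|y|\le r$ and $\omega=\mu_{\zeta_a+y}(x'_a)/\mu_{\zeta_a}(x'_a)$. A change of measure in $x'_a$ gives
$$\begin{aligned}D_{a-1}(\theta_{a-1}+y)-D_{a-1}(\theta_{a-1})={}&\mathbb E\big[\omega\,(D_a(\theta_a+y)-D_a(\theta_a))\mid\mathcal F_{a-1}\big]\\&+\mathbb E\big[\mathbb E_{\zeta_a+y}W_a-\mathbb E_{\zeta_a}W_a\mid\mathcal F_{a-1}\big].\end{aligned}\tag{9}$$
Indeed, the identity with $V$ in place of $D$ follows from the definitions. Subtracting $\langle v,y\rangle$ gives (9), since $\omega$ has conditional mean one.

By Cauchy–Schwarz and (5), the square of the first term is at most $e^{1/m}\,y^\top\mathbb E[A_a\mid\mathcal F_{a-1}]\,y$. By Jensen's inequality, the square of the second is at most $y^\top B_ay$. Using $(b+b')^2\le(1+1/m)b^2+(1+m)b'^2$, we may set
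$$A_{a-1}=e^{2/m}\,\mathbb E[A_a\mid\mathcal F_{a-1}]+2mB_a.$$
Unrolling this recursion shows that, on $\{a\le T\}$,
$$A_a\preceq e^2\,\mathbb E[A^*\mid\mathcal F_a],\qquad A^*=A_T+2m\sum_{b\le T}B_b.\tag{10}$$
The same random matrix $A^*$ serves for all steps.

Flipping coordinate $i$ of $x'_a$ moves $\theta_a$ by $\pm2u_i(x'_a)/\tau$, a vector of length at most $r$. Therefore
$$\begin{aligned}q&\overset{(a)}\le\frac K{\tau^2}\,\mathbb E\sum_{a\le T}\operatorname{tr}\big(\Gamma(x'_a)A_a\big)\overset{(b)}\le\frac{Ke^2}{\tau^2}\,\mathbb E\operatorname{tr}\Big(A^*\sum_{a\le T}\Gamma(x'_a)\Big)\\&\overset{(c)}\le\frac{Cm}{\tau^2}\,\mathbb E\operatorname{tr}A^*\overset{(d)}\le\frac{Cm}{\tau^2}\big(z^2+\eta+mq+\alpha^2\big),\end{aligned}$$
where (a) uses (3) and the envelope property, (b) uses (10) and the $\mathcal F_a$-measurability of $\mathbf 1\{a\le T\}\Gamma(x'_a)$, (c) uses (6), and (d) uses (8).

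The quantity $q$ is finite, and its coefficient on the right is $C\alpha^2$. For small $\alpha_0$ we can absorb that term, which gives
$$mq\le C\alpha^2(z^2+\eta+\alpha^2).\tag{11}$$

### B.4 Bounding the Derivative

Differentiating through one step gives
$$\partial_vV_{a-1}(\theta_{a-1})=\mathbb E\big[\partial_vV_a(\theta_a)+\operatorname{Cov}_{\zeta_a}(\langle v,\phi\rangle,W_a)\mid\mathcal F_{a-1}\big].$$
Summing up to the bounded stopping time $T$,
$$\partial_vV_0(\theta_0)=\mathbb E\,\partial_vV_T(\theta_T)+\mathbb E\sum_{a\le T}\operatorname{Cov}_{\zeta_a}(\langle v,\phi\rangle,W_a).$$

Since $|\nabla F|\le1$, we have $\langle v,\nabla F\rangle\le1-|\nabla F-v|^2/2$. The first term is thus at most $1-z^2/2+M\varepsilon$.

By (4), each covariance is at most $-\lambda_0/\tau+C\sqrt{\operatorname{Var}_{\zeta_a}U_a}$. The second term is thus at most $-\lambda_0\alpha(1-\varepsilon)+C\sqrt{mq}$. Inserting (11) and maximizing over $z$,
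$$\partial_vV_0(\theta_0)\le1-\lambda_0\alpha-\frac{z^2}2+C\alpha(z+\sqrt\eta+\alpha)+C\eta\le1-\lambda_0\alpha+C(\alpha^2+\eta).$$
Choose $\alpha_0$ so that $C\alpha_0\le\lambda_0/4$. By (7), a large $C_0$ ensures that $C\eta\le\lambda_0\alpha/4$. Theorem 1 follows with $c_0=\lambda_0\alpha_0/4$. ∎

## C FROM SAMPLES TO A GAUSSIAN OBSERVATION

We prove part 1 of Theorem 2. The parameters of Algorithm 1 satisfy
$$\tau_j\in[2t,4t],\qquad\tau_R=2t,\qquad1/\tau_{j+1}=1/\tau_j+s.$$
For a large constant in the hypothesis we have $t\ge4dR$, so $s\ge4d/\tau_j^2$. Theorem 1 then applies to every round. At most $4\alpha_0tR\le n$ samples are used.

Let $\mathcal K_j$ be the action of round $j$ on laws, and let $\Pi$ be the action of the projection onto $\Theta_1$. Let $\nu_j$ be the law of the state after $j$ rounds, and let $\gamma_j=\mathcal N(J,I_p/\tau_j)$.

Lemma 1 gives $\mathcal K_j\gamma_j=\gamma_{j+1}$. Lemma 11 gives $\mathrm{TV}(\gamma_j,\Pi\gamma_j)\le e^{-ct}$. The projection is $1$-Lipschitz, and $\Theta_1$ has diameter at most $\sqrt{2d}$. By Theorem 1 and Kantorovich duality,
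$$\begin{aligned}\mathcal W_1(\nu_{j+1},\Pi\gamma_{j+1})&\le\mathcal W_1(\Pi\mathcal K_j\nu_j,\Pi\mathcal K_j\Pi\gamma_j)+\mathcal W_1(\Pi\mathcal K_j\Pi\gamma_j,\Pi\mathcal K_j\gamma_j)\\&\le(1-c_0)\,\mathcal W_1(\nu_j,\Pi\gamma_j)+\sqrt{2d}\,e^{-ct}.\end{aligned}\tag{12}$$

Two Gaussians with covariance $I_p/(2t)$ are within total variation $\sqrt t$ times the distance between their means. Hence the distance from the output law to $\mathcal N(J,I_p/t)$ is at most
$$\sqrt{2dt}\,\big((1-c_0)^R+e^{-ct}/c_0\big)+e^{-ct}\le\delta/4.$$

**Implementation.** The algorithm aborts if some $\zeta$ lies outside $\Theta_3$. By (6), this has probability at most $2Rd\,e^{-ct/d}\le\delta/4$. Otherwise, Lemma 8 implements each draw of $x'$ in polynomial time with error $\delta/(4n)$.

Each projection is a semidefinite program. A feasible point within any given distance of its solution can be found in time polynomial in $d$ and in the logarithm of the inverse distance. That distance is simply added to the right side of (12). Taking it to be $c_0\delta/(4\sqrt t)$ makes the total error at most $\delta$. ∎

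## D FROM A GAUSSIAN OBSERVATION TO SAMPLES

We prove part 2 of Theorem 2. Let $\Delta=J-J_0$. By Lemma 11, $\|\Delta\|\le\rho/2$ except with probability $e^{-ct}$. We condition on such a $J_0$. Then
$$J_0\in\Theta_3,\qquad3.5\rho I\preceq Q\preceq4.5\rho I,\qquad\rho=1/(16K).$$
Subtracting $J_0$ from the rest of the input gives an independent observation of $\Delta$ with precision $t/2$. Lemma 11 splits it into independent pieces with any prescribed precisions that sum to at most $t/2$.

**Lemma 5** (Noisy products). Suppose we hold an unused piece of precision $2t'$ and an $n\times d$ matrix $Z$ with $\|Z\|^2\le t'$. Then we can generate $Z\Delta+G$, with $G$ independent of $Z$ and of the past.

*Proof.* Add to the piece an antisymmetric Gaussian matrix with entry variance $1/(2t')$, and a diagonal Gaussian matrix with entry variance $1/t'$. The result is $N=\Delta+G_1/\sqrt{t'}$, where $G_1$ has $d^2$ independent standard entries. Return $ZN+(I-ZZ^\top/t')^{1/2}G_2$. Given $Z$, the noise has independent columns with identity covariance. ∎

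### D.1 The Ideal Chain

Consider the chain
$$h^0=0,\qquad x^j\sim\mu_{J_0,h^j},\qquad h^{j+1}\sim\mathcal N(Qx^j,Q).$$

**Lemma 6** (Convergence and second moments). For every $j\ge0$,
$$\mathrm{TV}(\operatorname{law}(x^j),\mu_J)\le2^{-j}\sqrt{Kd},\qquad\mathbb E\,x^j(x^j)^\top\preceq2KI.$$

*Proof.* Let $P$ be the transition operator of the field. For Lipschitz $F$, put $W(x)=\mathbb EF(Qx+Q^{1/2}G)$. Flipping $x_i$ moves the Gaussian mean by $y=\pm2Qe_i$, and $y^\top Q^{-1}y=16\rho\le1$. Lemma 3 and (3) give
$$\operatorname{Var}_{\mu_{J_0,h}}W\le Ke\|Q\|^2\,P|\nabla F|^2(h)\le\frac1{4K}P|\nabla F|^2(h).$$
Now $\nabla PF=\operatorname{Cov}(x,W)$ and $\operatorname{Cov}(x)\preceq KI$. This gives the first inequality below. The second also uses the Gaussian Poincaré inequality:
$$|\nabla PF|^2\le\frac14P|\nabla F|^2,\qquad PF^2-(PF)^2\le\Big(\|Q\|+\frac1{4K}\Big)P|\nabla F|^2\le\frac3{4K}P|\nabla F|^2.\tag{13}$$

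Decomposing the variance over the $j$ steps and using (13),
$$\operatorname{Var}F(h^j)\le\frac3{4K}\sum_{k\ge0}4^{-k}\,\mathbb E|\nabla F(h^j)|^2=\frac1K\,\mathbb E|\nabla F(h^j)|^2.$$
For a unit vector $v$, the function $F(h)=\mathbb E_{\mu_{J_0,h}}\langle v,x\rangle$ is $K$-Lipschitz by (3). The law of total variance gives $\operatorname{Var}\langle v,x^j\rangle\le K+K$. By symmetry, $\mathbb Ex^j=0$, which proves the second claim.

By Lemma 9, the field $h^*\sim\mathcal N(Qx,Q)$ with $x\sim\mu_J$ is stationary, and mixing $\mu_{J_0,h^*}$ over $h^*$ gives $\mu_J$. Also, $\mathbb E|h^*|^2\le d$. For any set $\mathcal A$ of configurations, $h\mapsto\mu_{J_0,h}(\mathcal A)$ is $\sqrt K$-Lipschitz. By (13), each application of $P$ halves the Lipschitz constant, which proves the first claim. ∎

### D.2 Generating the Fields

**Lemma 7** (Field update). Let $X$ be a given $n\times d$ matrix with $\|X\|^2\le4Kn$, and let $L\ge2$. Using pieces of total precision $CnL$, we can generate a matrix within total variation
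$$Cnd\,2^{-L}+(L+1)e^{-n/2}$$
of $XQ+GQ^{1/2}$.

*Proof.* Put $S=\Delta/\rho$, so that $\|S\|\le1/2$. Then
$$XQ+GQ^{1/2}=4\rho X+2\sqrt\rho\,\Big[\tfrac{\sqrt\rho}2XS+G(I+S/4)^{1/2}\Big],$$
and it suffices to generate the bracket. Define
$$\psi(z)=\frac1{4L}\sum_{k<L}z^{2k},\qquad f(z)=\sqrt{1+z/4-\psi(z)}=\sum_{k\ge0}f_kz^k.$$
On the closed unit disc, the radicand is within $1/2$ of $1$. Hence $f$ is analytic in a neighborhood of the disc and has real coefficients. Parseval's identity gives $\sum_kf_k^2\le3/2$.

Draw one $n\times d$ standard matrix $G_*$ and set $Y_L=f_LG_*$. For $k=L-1,\dots,0$, set
$$Y_k=f_kG_*+\mathbf 1\{k=1\}\tfrac{\sqrt\rho}2X+Y_{k+1}S+\frac{G_k}{2\sqrt L},\tag{14}$$
where the $G_k$ are independent standard matrices. The last two terms are obtained by applying Lemma 5 to $Z=(2\sqrt L/\rho)Y_{k+1}$ and rescaling.

*Accuracy.* Let $f_{\le L}$ be the Taylor polynomial of degree $L$. The matrix $Y_0$ has mean $\frac{\sqrt\rho}2XS$ and independent Gaussian rows with covariance $f_{\le L}(S)^2+\psi(S)$. For $|z|\le1/2$,
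$$|f(z)-f_{\le L}(z)|\le\sqrt{3/2}\;2^{-L}.$$
Thus the covariance commutes with $I+S/4$, and the corresponding eigenvalues differ by at most $5\cdot2^{-L}$. Comparing the $nd$ independent entries in an eigenbasis of $S$ gives error at most $Cnd\,2^{-L}$.

*Precision.* By Lemma 11, all the standard matrices in (14) have norm at most $3\sqrt n$, except with probability $(L+1)e^{-n/2}$. On that event, for $k\ge1$,
$$\|Y_k\|\le C\sqrt n\,\big(a_k+L^{-1/2}+\mathbf 1\{k=1\}\big),\qquad a_k=\sum_{j=k}^L2^{k-j}|f_j|.$$
Young's convolution inequality gives $\sum_ka_k^2\le6$. We assign precisions in advance according to these bounds, and abort if a bound fails. The total precision is at most
$$CnL\sum_{k=1}^L\big(a_k^2+L^{-1}+\mathbf 1\{k=1\}\big)\le CnL.\qquad∎$$

### D.3 Total Error

Take $L=R$ and couple Algorithm 2, one round at a time, with $n$ independent copies of the ideal chain. By Lemmas 6 and 10, the spin matrix of the ideal chains satisfies $\|X\|^2\le4Kn$ in a given round, except with probability $de^{-n/(3d)}$. The total error is therefore at most
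$$e^{-ct}+R\Big(de^{-n/(3d)}+Cnd\,2^{-R}+(R+1)e^{-n/2}\Big)+n2^{-R}\sqrt{Kd}\le\delta/2.$$
The precision used is $CnR^2\le t/2$.

On the good event of Lemma 7, the fields have norm at most $C\sqrt n$, and we abort otherwise. Lemma 8 then implements all spin draws in polynomial time, with total additional error $\delta/2$. ∎

## E LOWER BOUNDS

We prove Theorem 3. Let $\beta=1-\kappa$, draw $\sigma$ uniformly from $\{\pm1\}^d$, and set $J=\beta\phi(\sigma)/d\in\Theta_0$. For a reduction with error $\delta$, the joint law of $\sigma$ and the output is within $\delta$ of the joint law of $\sigma$ and the true data. In each part we separate these two laws.

### E.1 Too Few Samples

Let $b=1+C\sqrt{d/t}$. For $Y\in\mathbb R^p$, define
$$S=\sigma^\top Y\sigma/d,\qquad\mathcal A=\{\|Y\|\le b,\ S\ge\beta/2\}.$$
For a true Gaussian observation, $S$ has mean $\beta(1-1/d)$ and variance at most $2/t$. Together with Lemma 11, this gives $\mathbb P(\mathcal A)\ge0.9$ when $d,t\ge C$.

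Now let $Y$ be computed from the $n\times d$ sample matrix $X$. The partition function of $\mu_J$ does not depend on $\sigma$. The posterior of $\sigma$ is therefore proportional to $e^{\sigma^\top Q\sigma/2}$, where now $Q=\beta X^\top X/d$.

Draw $z\sim\mathcal N(Q\sigma,Q)$. By Lemma 9, given $(X,Y,z)$ the coordinates of $\sigma$ are independent, with means $\tanh z_i$. Since $Y$ has zero diagonal, on $\{\|Y\|\le b\}$ we have
$$\mathbb E[S\mid X,Y,z]\le b|z|^2/d,\qquad\operatorname{Var}(S\mid X,Y,z)\le4b^2/d.$$
The variance bound is Lemma 8 with zero interaction.

By (3) and $n\le d$,
$$\mathbb E|z|^2=\beta n+\frac{\beta^2}{d^2}\,\mathbb E\Big|\sum_ax_a\langle x_a,\sigma\rangle\Big|^2\le n+\frac{Knd^2+K^2n^2d}{d^2}\le Cn.$$
Markov's and Chebyshev's inequalities now give
$$\mathbb P(\mathcal A)\le C\Big(\frac{bn}d+\frac{b^2}d\Big)\le C\Big(\frac nd+\frac n{\sqrt{td}}+\frac1d+\frac1t\Big)\le0.4.$$
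This proves part 1.

### E.2 Too Little Precision

Let $H=\langle x,\sigma\rangle^2/d=1+2\langle\phi(\sigma)/d,\phi(x)\rangle$. Note that $1/4\le|\phi(\sigma)/d|^2\le1/2$.

For a true sample, integrating the lower bound in (4) along the segment from $0$ to $J$ gives $\mathbb EH\ge1+\lambda_0\beta/2$. The upper bounds in (3) and (4) give $\mathbb EH^2\le C$. Put $\epsilon=\lambda_0\beta/8$. For a large constant $B$,
$$\mathbb E\min\{H,B\}\ge1+3\epsilon.$$

Now let $x$ be computed from $Y\sim\mathcal N(J,I_p/t)$. The posterior of $\sigma$ given $(Y,x)$ is $\mu_{t\beta Y/d}$. For $t\le d$, Lemma 11 bounds the expected width of its interaction by $C\sqrt{t/d}$. Whenever this width is at most $\epsilon/(1+\epsilon)$, Lemma 8 gives $\mathbb E[H\mid Y,x]\le1+\epsilon$. By Markov's inequality, for $t\le cd$,
$$\mathbb E\min\{H,B\}\le1+\epsilon+C\sqrt{t/d}\le1+2\epsilon.$$
The error is therefore at least $\epsilon/B$, which proves part 2. ∎

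## F PROOFS OF THE COROLLARIES

**Corollary 1.** Return the output of Algorithm 1 with $\delta=1/n$ and $t=cn/\log n$. The operator norm bound follows from Lemma 11. The entrywise bound follows from a union bound over $p$ Gaussian variables. ∎

**Corollary 2.** Take $\kappa=1/2$ and $\delta=1/n$. Part 2 of Theorem 2 produces at least $n$ samples from precision $t=Cn\log^3n$. The alternative has width $|\beta|k\le1/2$, so Assumption 1 holds. Let $a=|\beta|\sqrt t$, which is at most a small constant times $1/\sqrt{\log n}$.

We apply the rejection kernel of Brennan et al. (2018) to the input graph. With $\varphi$ the standard normal density, replace each edge by a draw from $\mathcal N(a,1)$. Replace each non-edge by a draw from the density proportional to $(2\varphi(z)-\varphi(z-a))_+$, obtained by rejection sampling.

A planted edge becomes $\mathcal N(a,1)$. A fair bit becomes $\mathcal N(0,1)$, up to total variation
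$$\int\big(\varphi(z-a)-2\varphi(z)\big)_+dz\le\mathbb P\big(\mathcal N(a,1)>(\log2)/a+a/2\big)\le d^{-3}.$$
Multiplying by $\operatorname{sign}(\beta)/\sqrt t$ gives the Gaussian model for the required $J$, under both hypotheses, with error at most $1/d$. Applying Algorithm 2 and then the supposed test would solve planted clique. ∎

## G AUXILIARY LEMMAS

**Lemma 8** (Poincaré inequality; Eldan et al., 2022, Theorem 1). If $w(\theta)<1$, then for every field $h$ and every function $f$,
$$(1-w(\theta))\operatorname{Var}_{\mu_{\theta,h}}f\le\mathcal E(f).$$

The cited theorem is stated for positive semidefinite interactions of norm less than one. It applies to $\theta-\lambda_{\min}(\theta)I$, which defines the same measure. By the standard spectral gap bound on mixing time, for $\theta\in\Theta_3$ Glauber dynamics reaches total variation $\epsilon$ in $Cd\,(d+\|h\|_1+\log(1/\epsilon))$ steps.

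**Lemma 9** (Hubbard–Stratonovich). Let $Q\succeq0$, let $x$ have law proportional to $\pi(x)e^{x^\top Qx/2}$, and let $z\sim\mathcal N(Qx,Q)$ given $x$. Then $x$ given $z$ has law proportional to $\pi(x)e^{z^\top x}$.

*Proof.* On the range of $Q$, the density of $z$ given $x$ equals $e^{z^\top x-x^\top Qx/2}$ times a function of $z$. ∎

**Lemma 10** (Gram matrices). Let $x_1,\dots,x_m\in\{\pm1\}^d$ be adapted to $(\mathcal F_a)$, and let $\iota_a\in\{0,1\}$ be $\mathcal F_{a-1}$-measurable. Suppose that $\iota_a\mathbb E[x_ax_a^\top\mid\mathcal F_{a-1}]\preceq bI$, where $b\ge1$. Then
$$\mathbb P\Big(\Big\|\sum_a\iota_ax_ax_a^\top\Big\|>2bm\Big)\le d\,e^{-m/(3d)}.$$

*Proof.* We use Theorem 1.2 of Tropp (2011). Consider a symmetric $d\times d$ martingale started at zero. If its increments have largest eigenvalue at most $B$ and its predictable quadratic variation has norm at most $V$, then its largest eigenvalue exceeds $u$ with probability at most
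$$d\exp\Big(-\frac{u^2}{2(V+Bu/3)}\Big).$$
Apply this to the centered sum. Since $(xx^\top)^2=d\,xx^\top$, we may take $B=d$, $V=mdb$ and $u=bm$. ∎

**Lemma 11** (Gaussian facts).

1. For standard $G\in\mathbb R^p$, we have $\mathbb Ew(G)\le C\sqrt d$ and $\mathbb P(w(G)>C\sqrt d+u)\le e^{-u^2/8}$.
2. For a standard $n\times d$ matrix, $\mathbb P(\|G\|>\sqrt n+\sqrt d+u)\le e^{-u^2/2}$.
3. An observation $Y\sim\mathcal N(J,I_p/t)$ with $t=t_1+t_2$ can be split into independent observations of precisions $t_1$ and $t_2$.

*Proof.* The first two statements are the standard Gaussian matrix norm bounds combined with Gaussian concentration (Davidson and Szarek, 2001). Here $w$ is $2$-Lipschitz. For the third, take
$$Y+\sqrt{t_2/(tt_1)}\,G\qquad\text{and}\qquad Y-\sqrt{t_1/(tt_2)}\,G,$$
with the same $G$. They are jointly Gaussian and uncorrelated, with the required covariances. ∎
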